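# A Sharp Oracle Complexity Threshold for the Optimal Steady State of Discounted Economic MPC with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong discounted strict dissipativity guarantees that discounted economic MPC converges to the solution of a static optimization problem. That problem contains the value function, and it is natural to look for an easier one. We determine how accurately it can be solved for the system $x_+=u$ on the unit ball of $\mathbb R^n$, with discount factor $\gamma$ and a stage cost satisfying $\mu I\preceq\nabla^2L\preceq I$. For an explicit threshold $\mu_\gamma$, let $\varepsilon_\star=(1-\gamma)^2(1-\mu/\mu_\gamma)_+^2$. Every accuracy above $\varepsilon_\star/4$ is reached with a number of gradient evaluations independent of $n$. If $0\le\mu<\mu_\gamma$, reaching a small absolute multiple of $\varepsilon_\star$ takes $e^{\Omega(n)}$ oracle queries. This lower bound holds for randomized algorithms and dissipative problems, even when the value function, the optimal policy and a storage function can be evaluated with all their derivatives.

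## 1 Introduction

The design of an economic Model Predictive Control (MPC) scheme usually starts from its optimal steady state. Without discounting, this point minimizes the stage cost over all steady states. For linear dynamics with convex costs and constraints, it solves a convex program [1].

With a discount factor, both the stability analysis and the steady state change [2,3]. Zanon and Gros [4] introduced Strong Discounted Strict Dissipativity (SDSD) and proved that it yields asymptotic stability. They also showed that the limit of the closed loop minimizes a modified stage cost over all steady states. The modification involves the value function. One may therefore hope that the steady state is easy to compute once the value function is known, or that SDSD allows one to replace their problem by a convex one.

In this paper we show how far this characterization can be improved. We consider the dynamics $x_+=u$ on the Euclidean unit ball, with costs satisfying $\mu I\preceq\nabla^2L\preceq I$, and we count oracle queries. The complexity changes exactly at

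$$\mu_\gamma:=\left(\frac{1-\gamma}{1+\gamma+\sqrt{2+2\gamma^2}}\right)^2. \tag{1}$$

For $\mu\ge\mu_\gamma$, the steady-state problem of [4] can be solved to any accuracy with a number of gradient evaluations independent of the dimension. For $0\le\mu<\mu_\gamma$, exponentially many queries are needed to come within distance $1/10$ of its solution. This remains true when SDSD holds, the value function is a known quadratic, and the policy and a storage function can be queried.

We also determine the best objective accuracy attainable with subexponentially many queries, up to an absolute constant and uniformly in $\gamma$ and $\mu$. We know of no earlier oracle lower bound for this problem. The exponential bounds for general fixed-point problems [5,6] do not provide the stability that SDSD requires.

Section 2 fixes the setting. Section 3 proves the upper and lower bounds and compares them with earlier work. Section 4 gives two examples, and Section 5 concludes.

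## 2 Preliminaries

Let $\mathbb X$ be the closed Euclidean unit ball of $\mathbb R^n$. We consider

$$x_+=u,\qquad (x,u)\in\mathbb Z:=\mathbb X\times\mathbb X,$$

with discount factor $\gamma\in(0,1)$, and write $\delta:=1-\gamma$. For $\mu\in[0,1]$, let $\mathcal C_n(\mu)$ be the class of stage costs $L$ which are $C^2$ near $\mathbb Z$ and satisfy

$$\mu I\preceq\nabla^2L(x,u)\preceq I\quad\text{on }\mathbb Z.$$

The value function is

$$V(x_0):=\min_{x_1,x_2,\ldots\in\mathbb X}\ \sum_{k=0}^\infty\gamma^kL(x_k,x_{k+1}).$$

It is continuous, and the minimum is attained. We denote an optimal policy by $\pi$.

Derivatives are measured in operator norm. The letters $c,C$ denote positive *absolute* constants, which may change from line to line. In particular, they do not depend on $n$, $\gamma$ or $\mu$.

### 2.1 Dissipativity and the Optimal Steady State

**Definition 1 (SDSD [4]).** Let $x^{\rm s}\in\mathbb X$, and normalize $L$ so that $L(x^{\rm s},x^{\rm s})=0$. SDSD holds at $x^{\rm s}$ if there are a class-$\mathcal K$ function $\rho$ and a bounded storage function $\lambda$, continuous and zero at $x^{\rm s}$, such that on $\mathbb Z$

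$$L(x,u)+\lambda(x)-\gamma\lambda(u)\ge\rho(\|x-x^{\rm s}\|), \tag{2a}$$

$$L(x,u)+\lambda(x)-\lambda(u)-\delta V(u)\ge\rho(\|x-x^{\rm s}\|). \tag{2b}$$

By [4, Theorems 2 and 4], SDSD makes $V+\lambda$ a Lyapunov function for the optimal closed loop. Moreover, $x^{\rm s}$ solves

$$\min_{x\in\mathbb X}\ \Delta(x),\qquad \Delta(x):=L(x,x)-\delta V(x). \tag{3}$$

The quantity $\Delta(x)/\delta\ge0$ is the loss incurred by staying at $x$ forever. Under SDSD we have $\Delta(x^{\rm s})=0$, and (2b) gives $\Delta(x)\ge\rho(\|x-x^{\rm s}\|)$. We measure the accuracy of a candidate steady state $x$ by $\Delta(x)$.

### 2.2 The Oracle

Our upper bound uses only $\nabla L$. For the lower bound we allow much more.

**Definition 2.** A *query* is a pair $(x,u)\in\mathbb Z$, and $x$ is the *queried state*. The answer consists of the values and all derivatives of $L$ at $(x,u)$, and of $V$, $\pi$ and $\lambda$ at $x$. An algorithm chooses its queries adaptively, possibly at random, with unlimited computation. Its output counts as its last queried state.

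## 3 Complexity of the Discounted Optimal Steady State

Throughout this section,

$$t:=\max\{0,\,1-\mu/\mu_\gamma\},\qquad \varepsilon_\star:=\delta^2t^2. \tag{4}$$

We first show that accuracy of order $\varepsilon_\star$ is attainable. We then construct a stable flow whose equilibrium is hard to find, and realize it as the optimal closed loop of a dissipative problem.

### 3.1 Attainable Accuracy

Define $F(x):=\gamma\nabla_xL(x,x)+\nabla_uL(x,x)$.

**Lemma 1.** For $L\in\mathcal C_n(\mu)$ and $x\in\mathbb X$,

$$\Delta(x)\le\max_{x'\in\mathbb X}\Big\{\langle F(x),x-x'\rangle-\frac\mu2\|x-x'\|^2\Big\}.$$

*Proof.* For any trajectory with $x_0=x$, the lower bound on the Hessian gives

$$L(x_k,x_{k+1})\ge L(x,x)+\langle\nabla_xL,x_k-x\rangle+\langle\nabla_uL,x_{k+1}-x\rangle+\frac\mu2\|x_{k+1}-x\|^2,$$

with gradients taken at $(x,x)$. Multiply by $\gamma^k$ and sum. Since $x_0=x$, the total cost is at least

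$$\frac{L(x,x)}\delta+\sum_{k=0}^\infty\gamma^k\Big(\langle F(x),x_{k+1}-x\rangle+\frac\mu2\|x_{k+1}-x\|^2\Big).$$

Bound each bracket by its minimum over $\mathbb X$ and multiply by $\delta$. ∎

**Theorem 1 (Upper Bound).** For $\varepsilon\in(0,1]$ there is a deterministic algorithm which, for every $L\in\mathcal C_n(\mu)$, returns $x\in\mathbb X$ with

$$\Delta(x)\le\varepsilon_\star/4+\varepsilon$$

after $\lceil(2/\varepsilon)\ln(4/\varepsilon)\rceil+1$ evaluations of $\nabla L$. If $\mu>\mu_\gamma$, there is also an iteration using only $\nabla L$ which converges geometrically to a zero of $\Delta$, at a rate independent of $n$.

*Proof.* Put

$$m_0:=\tfrac12(1+\gamma)(1+\mu),\qquad m_1:=\tfrac12\sqrt{2+2\gamma^2}\,(1-\mu)\le1.$$

We have $DF=[\gamma I\ \ I]\,\nabla^2L\,[I\ \ I]^\top$ and $\|\nabla^2L-\frac{1+\mu}2I\|\le\frac{1-\mu}2$. Hence $R(x):=F(x)-m_0x$ is $m_1$-Lipschitz. With $\omega:=1+\gamma+\sqrt{2+2\gamma^2}$, we have $\mu_\gamma=\delta^2/\omega^2$ and

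$$m_1-m_0=\frac{\delta^2}{2\omega}\Big(1-\frac\mu{\mu_\gamma}\Big),\qquad \sigma:=\max\{0,m_1-m_0\}=\frac{\delta^2t}{2\omega}.$$

Set $\alpha:=\sigma+\varepsilon$ and $x_0:=0$, and iterate

$$x_{j+1}:=\operatorname{Proj}_{\mathbb X}\Big(-\frac{R(x_j)}{m_0+\alpha}\Big). \tag{5}$$

This map contracts by the factor $m_1/(m_0+\alpha)\le(1+\varepsilon)^{-1}$. For $j=\lceil(2/\varepsilon)\ln(4/\varepsilon)\rceil$ we thus have $\|x_{j+1}-x_j\|\le\varepsilon/4$. Let $x:=x_{j+1}$. The optimality condition of the projection gives, for all $x'\in\mathbb X$,

$$\langle F(x)+\alpha x,\,x-x'\rangle\le\langle R(x)-R(x_j),\,x-x'\rangle\le\varepsilon/2.$$

Since $\langle x,x'-x\rangle\le\min\{1/4,\|x'-x\|\}$, Lemma 1 yields

$$\Delta(x)\le\varepsilon+\min\Big\{\frac\sigma4,\frac{\sigma^2}{2\mu}\Big\},$$

where the second entry is omitted if $\mu=0$. If $t\ge1/2$, then $\sigma/4\le\delta^2t^2/4$. If $t<1/2$, then $2\mu>\mu_\gamma$, so $\sigma^2/(2\mu)\le\sigma^2/\mu_\gamma=\delta^2t^2/4$.

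If $\mu>\mu_\gamma$, then (5) with $\alpha=0$ contracts by the factor $m_1/m_0<1$. Its limit satisfies $\langle F(x),x-x'\rangle\le0$ for all $x'\in\mathbb X$, so $\Delta(x)=0$. ∎

Theorem 1 does not assume SDSD. If SDSD holds, the only zero of $\Delta$ is $x^{\rm s}$.

### 3.2 A Stable Flow with a Hidden Equilibrium

We place the equilibrium at the end of a long curve. Near the curve the flow runs along it, and far from it the flow returns to its starting point. One extra coordinate switches between these behaviors without creating another invariant set that avoids the equilibrium.

We use coordinates $\xi=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and the ball

$$\mathbb D:=\{\|y\|^2+(z-5)^2\le64\}.$$

Fix a $C^\infty$ function $\theta$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\theta'\le2$ on $(0,1)$ and $\theta(s)+\theta(1-s)=1$. Then $\varphi(s):=\theta(1-|s|/2)$ is smooth and vanishes for $|s|\ge2$. Its integer translates sum to $2$.

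Let $N\ge3$ be an integer. A *frame* is a sequence $v=(v_{-3},\ldots,v_{N+3})$ of unit vectors in $\mathbb R^{n-1}$ with

$$|\langle v_i,v_j\rangle|\le\tfrac1{16}\ \ (i\ne j),\qquad \langle v_i,v_j\rangle=0\ \ (1\le|i-j|\le2).$$

It defines the curve

$$\Gamma(s):=\sum_i\varphi(s-i)\,v_i,\qquad s\in J:=[-2,N+2].$$

At most four terms are nonzero at any $s$. Hence $\|\Gamma\|\le2$, $\|\Gamma'\|\le4$, and $\|\Gamma''\|,\|\Gamma'''\|\le C$. Moreover,

$$\|\Gamma(N)\|^2=3/2,\qquad\langle\Gamma(N),v_N\rangle=1. \tag{6}$$

Absolute constants do not depend on $N$ or on the frame.

**Lemma 2.** There are absolute constants $c_1>0$ and $r\in(0,1/32]$ such that the following hold.

(a) On $J$ we have $\|\Gamma'\|\ge c_1$ and $\|\Gamma(s)-\Gamma(\bar s)\|\ge c_1\min\{1,|s-\bar s|\}$.

(b) For every $y$ in
$$\Omega:=\{y:\operatorname{dist}(y,\Gamma([-1,N+1]))<2r\},$$
the distance $\|y-\Gamma(s)\|$ has a unique minimizer $s=s(y)$ in $J$. The function $s(\cdot)$ is smooth, its first two derivatives are bounded by $C$, and
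$$y-\Gamma(s)\perp\Gamma'(s),\qquad\nabla s=w\,\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2}\quad\text{with }w=w(y)\in[\tfrac12,2].$$

*Proof.* (a) Let $\Phi(s):=(\varphi(s-i))_i\in\ell^2$, with $i$ ranging over all integers. The coordinates $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$ determine the distances from $s$ to two distinct points, so $\Phi$ is injective. The second of these coordinates has nonzero derivative at $s$.

Consequently, $\|\Phi(s)-\Phi(\bar s)\|/|s-\bar s|$ extends to a positive continuous function of $(s,\bar s)$. It is invariant under common integer shifts, so it is bounded below for $|s-\bar s|\le4$. For $|s-\bar s|\ge4$ the supports are disjoint and $\|\Phi(s)-\Phi(\bar s)\|\ge1$. These bounds pass to $\Gamma$, because the Gram matrix of any eight frame vectors is at least $\frac9{16}I$.

(b) Choose $\bar s\in[-1,N+1]$ with $\|y-\Gamma(\bar s)\|<2r$. For small $r$, part (a) places every minimizer in the interval $|s-\bar s|<4r/c_1\le1/2$. On that interval $\|y-\Gamma(s)\|\le Cr$. The second derivative of $\frac12\|y-\Gamma(s)\|^2$ is

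$$\|\Gamma'\|^2-\langle y-\Gamma,\Gamma''\rangle,$$

which lies between $\frac12\|\Gamma'\|^2$ and $2\|\Gamma'\|^2$ for small $r$. The minimizer is therefore unique and satisfies $\langle y-\Gamma,\Gamma'\rangle=0$. The implicit function theorem gives

$$\nabla s=\Gamma'\big/\big(\|\Gamma'\|^2-\langle y-\Gamma,\Gamma''\rangle\big).$$

One more differentiation bounds $\nabla^2s$. ∎

**Three vector fields.** On $\Omega$, with $s=s(y)$, define

$$q:=\|y-\Gamma(s)\|^2,\qquad e(s):=\theta(-s)+\theta(s-N),\qquad d:=q+e(s),$$

$$Y_j(y):=\Gamma(s)-y+\tanh(j-s)\,\Gamma'(s),\qquad j\in\{0,N\}.$$

The field $Y_N$ runs forward along the curve, and $Y_0$ runs backward. On all of $\mathbb R^{n-1}$, define

$$Y_*(y):=\Gamma(0)-y,\qquad p(y):=\|y-\Gamma(0)\|^2.$$

By Lemma 2, along $\dot y=Y_j$ we have

$$\dot q=-2q,\qquad\dot s=w\tanh(j-s). \tag{7}$$

We need three estimates. First, $\|Y_j\|^2\ge q+c_1^2\tanh^2(j-s)$, while $\|y-\Gamma(j)\|\le\sqrt q+4\min\{1,|s-j|\}$. Thus

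$$\|Y_j(y)\|\ge c\,\|y-\Gamma(j)\|. \tag{8}$$

Second,

$$\langle\nabla d,Y_j\rangle\le-c\quad\text{if }r^2\le d\le2r^2. \tag{9}$$

Indeed, both terms of $\dot d=-2q+w\,e'(s)\tanh(j-s)$ are nonpositive. If $q\ge r^2/2$, the first suffices. Otherwise $e(s)\in[r^2/2,2r^2]$, so $-s$ or $s-N$ lies in a fixed compact subset of $(0,1)$, and the second suffices.

Third, there is an absolute constant $r_1>0$ such that

$$p\le2r_1^2\quad\Longrightarrow\quad y\in\Omega,\quad d<r^2,\quad\langle\nabla p,Y_0\rangle\le-p. \tag{10}$$

Indeed, for small $p$ we have $q\le p$ and $|s|\le2\sqrt p/c_1$, so Taylor's formula gives $\|Y_0-Y_*\|\le Cp$. Moreover, $\langle\nabla p,Y_*\rangle=-2p$.

**The switch.** Define the cutoffs

$$a:=\theta(2-d/r^2),\qquad\hat a:=\theta(3-d/r^2),\qquad b:=\theta(2-p/r_1^2).$$

The set $\{d\le3r^2\}$ lies within distance $\sqrt3\,r$ of $\Gamma([-1,N+1])$, so it is a compact subset of $\Omega$. Hence $a$, $\hat a$ and their products with smooth functions on $\Omega$ extend smoothly by zero. By (10), $b>0$ implies $a=1$. Also, $a>0$ implies $\hat a=1$.

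Let

$$A(z):=K\,\theta\Big(\frac{3-z}7\Big),\qquad B(z):=\tfrac52\,\theta(z-2)\,(6-z)^2.$$

Since $A'<0$ on $[-3,3)$ and $3+B'(3)=-12$, we can fix an absolute constant $K$ such that

$$z+A'(z)+B'(z)\le-1\quad\text{on }[-3,3]. \tag{11}$$

Finally, let $\chi_1:=1-\theta(z-1)$, $\chi_3:=\theta(z-3)$ and $\chi_2:=1-\chi_1-\chi_3$. Set

$$U_0:=\tfrac12z^2+(1-a)A(z)+(1-b)B(z),$$

$$U_1:=a\,\chi_1\big(q+(s-N)^2\big)+a\,\chi_2\big(q+s^2\big)+\chi_3\,p.$$

The flow $\dot\xi=g(\xi)$ is given by

$$\dot y=\hat a\,(\chi_1Y_N+\chi_2Y_0)+\chi_3Y_*,\qquad\dot z=-\partial_zU_0. \tag{12}$$

The field $g$ is smooth on $\mathbb R^n$ and vanishes at $\xi^{\rm s}:=(\Gamma(N),0)$, an interior point of $\mathbb D$.

**Lemma 3.** For every frame the following hold.

(a) $\mathbb D$ is forward invariant, and $\|g\|,\|Dg\|,\|D^2g\|\le C$ on $\mathbb D$.

(b) $\|g(\xi)\|\ge c\,\|\xi-\xi^{\rm s}\|$ on $\mathbb D$.

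(c) For all sufficiently small $\beta>0$, the function $U:=U_0+\beta U_1$ satisfies $U\ge0$, $U(\xi^{\rm s})=0$, and
$$\dot U\le-\kappa\,\|\xi-\xi^{\rm s}\|^2\quad\text{on }\mathbb D$$
for some $\kappa>0$. Here $\beta$ and $\kappa$ may depend on the frame.

*Proof.* (a) The derivative bounds follow from Lemma 2 and the chain rule. For invariance it suffices to check that $\langle y,\dot y\rangle+(z-5)\dot z\le0$ on $\partial\mathbb D$.

If $\|y\|>5/2$, then $a=\hat a=b=0$ and $\langle y,\dot y\rangle=\chi_3\langle y,\Gamma(0)-y\rangle\le0$. Moreover, $\dot z\ge1$ for $z\le3$ by (11), and $\dot z=-6(z-5)$ for $z\ge3$.

If $\|y\|\le5/2$, then $\|\dot y\|\le5$, so $\langle y,\dot y\rangle\le25/2$. In this case either $z\le-2$ and $\dot z\ge2$, or $z\ge12$ and $\dot z\le-12$. Hence $(z-5)\dot z\le-14$.

(b) The following seven cases partition $\mathbb D$. The last column follows from (9)–(12).

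| Case | Region | Dynamics |
|---|---|---|
| 1 | $z<3,\ a=0$ | $\dot z\ge1$ |
| 2 | $z<3,\ 0<a<1$ | $\dot y\in\operatorname{conv}\{Y_0,Y_N\}$, so $\dot d\le-c$ and $\dot a>0$ |
| 3 | $z\le2,\ a=1$ | $\dot z=-z$, and $\dot y=Y_N$ if $z\le1$ |
| 4 | $z>2,\ b=1$ | $\dot z=-z$ |
| 5 | $z>2,\ 0<b<1$ | $\dot y\in\operatorname{conv}\{Y_0,Y_*\}$, so $\dot p\le-r_1^2$ and $\dot b>0$ |
| 6 | $2<z<3,\ a=1,\ b=0$ | $\dot y=Y_0$ and $p\ge2r_1^2$ |
| 7 | $z\ge3,\ b=0$ | $\dot z=-6(z-5)$, $p\ge2r_1^2$, and $\dot y=Y_*$ if $z\ge4$ |

In Case 3 with $z\le1$, the claim follows from (8). Everywhere else $\|g\|\ge c$, by the table, by (8), and by the bounds $\|\nabla d\|,\|\nabla p\|\le C$. This suffices because $\mathbb D$ has diameter $16$.

(c) Both $U_0$ and $U_1$ are nonnegative and vanish at $\xi^{\rm s}$. Along the flow,

$$\dot U_0=-\dot z^2-A\dot a-B\dot b.$$

The gradient of each cutoff vanishes where that cutoff equals $0$ or $1$. Also, $A>0$ exactly for $z<3$, and $B>0$ exactly for $z>2$, $z\ne6$. The table therefore gives $\dot U_0\le0$. The inequality is strict in Cases 1, 2, 4 and 5; in Case 5 with $z=6$ we use $\dot z=-6$.

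At a zero of $\dot U_0$ we have $\dot z=0$, and one of the following holds:

- Case 3 with $z=0$, where $\dot U_1=-2q-2w(s-N)\tanh(s-N)$;
- Case 6, where $\dot U_1=-2q-2ws\tanh s<0$;
- Case 7 with $z=5$, where $\dot U_1=-2p<0$.

Thus $\dot U_1<0$ at every zero of $\dot U_0$ other than $\xi^{\rm s}$.

On a small open ball around $\xi^{\rm s}$, for every $\beta>0$,

$$\dot U=-z^2-2\beta q-2\beta w(s-N)\tanh(s-N)\le-c\min\{1,\beta\}\,\|\xi-\xi^{\rm s}\|^2.$$

The points of $\mathbb D$ outside this ball at which $\dot U_1\ge0$ form a compact set, and $\dot U_0<0$ on it. Hence, for small $\beta$, we have $\dot U<0$ everywhere in $\mathbb D$ outside the ball. Compactness now gives $\kappa$. ∎

### 3.3 Realization by a Dissipative Problem

We identify $\mathbb X$ with $\mathbb D$ through $\xi=8x+(0,5)$, and regard the flow and $U$ as defined in the variable $x$. By (6), the equilibrium satisfies $\|x^{\rm s}\|^2=53/128$ for every frame.

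Let $0\le\mu<\mu_\gamma$, so that $t\in(0,1]$. Put

$$\eta:=c_0\,\delta\,t,$$

where $c_0\in(0,1]$ is a sufficiently small absolute constant. Let $T$ be the time-$\eta$ map of the flow. It is smooth near $\mathbb X$ and maps $\mathbb X$ into itself. Write $G(x):=T(x)-x$.

Lemma 3(a) and the variational equations give

$$\|G\|,\ \|DG\|,\ \|D^2G\|\le C\eta\quad\text{on }\mathbb X. \tag{13}$$

Along a trajectory $\dot g=Dg\,g$. Up to time $\eta$, the velocity thus differs from its initial value by at most $e^{C\eta}-1\le1/2$ times the initial speed. Lemma 3(b) then gives

$$\|G(x)\|\ge c\,\eta\,\|x-x^{\rm s}\|. \tag{14}$$

**Lemma 4.** Fix a finite set of frames with the same $n$ and $N$, and a common $\beta$ in Lemma 3(c). For each of these frames there are $C^\infty$ functions $L\in\mathcal C_n(\mu)$ and $\lambda$ such that:

(a) $T$ is the unique optimal policy, and $V$ is a quadratic function independent of the frame;

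(b) SDSD holds at $x^{\rm s}$ with storage function $\lambda$ and a quadratic $\rho$ independent of the frame;

(c) $\Delta(x)\ge c\,\varepsilon_\star\|x-x^{\rm s}\|^2$ on $\mathbb X$;

(d) $L(x,u)$ and $\lambda(x)$ depend on the frame only through $T(x)$ and $U(x)$.

*Proof.* Let $\nu:=2/(1+\gamma)^2$ and $\psi(h):=\theta(2-\|h\|^2/\delta^2)\,h$. Then $\psi(h)=h$ for $\|h\|\le\delta$, and

$$\|\psi\|\le2\delta,\qquad\|D\psi\|\le C,\qquad\|D^2\psi\|\le C/\delta. \tag{15}$$

Define

$$V(x):=\frac{\delta\nu}2\Big(\|x\|^2-\frac{53}{128}\Big),$$

$$E(x,u):=\tfrac12\|u-x\|^2-\langle\psi(u-x),G(x)\rangle+\tfrac12\|G(x)\|^2,$$

$$L(x,u):=V(x)-\gamma V(u)+E(x,u). \tag{16}$$

We rescale these functions at the end of the proof.

*Optimality.* For small $c_0$, (13) and (15) give $\nabla_u^2E\succeq\frac12I$ and $\|G\|<\delta$. The latter shows that $E=\frac12\|u-T(x)\|^2$ for $u$ near $T(x)$. Strong convexity in $u$ then gives

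$$E(x,u)\ge\tfrac14\|u-T(x)\|^2,\qquad E(x,T(x))=0. \tag{17}$$

The cost of any trajectory telescopes to $V(x_0)+\sum_k\gamma^kE(x_k,x_{k+1})$. This proves (a). Moreover, $L(x^{\rm s},x^{\rm s})=0$ and $\Delta(x)=E(x,x)=\frac12\|G(x)\|^2$, so (14) proves (c).

*Dissipativity.* During time $\eta$, the distance to $x^{\rm s}$ stays above $e^{-C\eta}$ times its initial value. Integrating Lemma 3(c) therefore gives $\kappa_1>0$ with

$$U(T(x))-U(x)\le-2\kappa_1\|x-x^{\rm s}\|^2.$$

Since $\nabla U(x^{\rm s})=0$ and $T$ is Lipschitz, Taylor's formula gives $M_1$ with

$$U(u)-U(T(x))\le M_1\|x-x^{\rm s}\|\,\|u-T(x)\|+M_1\|u-T(x)\|^2$$

on $\mathbb Z$. By Young's inequality, there is $M>0$ such that

$$U(u)-U(x)\le-\kappa_1\|x-x^{\rm s}\|^2+\frac M4\|u-T(x)\|^2.$$

As there are finitely many frames, $\kappa_1$ and $M$ can be chosen common to all of them. Set $\lambda:=U/M-V$, so that $\lambda(x^{\rm s})=0$. By (17), the left side of (2b) is

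$$E(x,u)+\frac{U(x)-U(u)}M\ \ge\ \frac{\kappa_1}M\|x-x^{\rm s}\|^2.$$

The left side of (2a) exceeds it by $\delta U(u)/M\ge0$. This proves (b), and (d) is clear from the formulas.

*Curvature.* Let $L_0(x,u):=V(x)-\gamma V(u)+\frac12\|u-x\|^2$. Its Hessian is

$$H_0=\begin{bmatrix}1+\delta\nu&-1\\-1&1-\gamma\delta\nu\end{bmatrix}\otimes I.$$

With $\zeta:=\sqrt{2+2\gamma^2}/(1+\gamma)\le\sqrt2$, the $2\times2$ matrix has trace $2\zeta^2$ and determinant $\zeta^2(\zeta^2-1)$. Its eigenvalues are therefore $\zeta(\zeta\pm1)$, and their ratio is

$$\frac{\zeta-1}{\zeta+1}=\mu_\gamma. \tag{18}$$

Write a direction in $(x,u)$-space as $h=(h_1,h_1+h_2)$. Then

$$h^\top H_0h=\nu\|\delta h_1\|^2-2\gamma\nu\langle\delta h_1,h_2\rangle+(1-\gamma\delta\nu)\|h_2\|^2.$$

In the variables $(\delta h_1,h_2)$, the coefficient matrix has determinant $\nu(1-\gamma\nu)\ge1/4$ and trace in $(0,3]$. Hence

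$$h^\top H_0h\ge\tfrac1{12}\big(\delta^2\|h_1\|^2+\|h_2\|^2\big).$$

On the other hand, (13) and (15) give

$$\begin{aligned}|h^\top\nabla^2(L-L_0)h|&\le C\Big(\frac\eta\delta\|h_2\|^2+\eta\|h_1\|\|h_2\|+(\eta\delta+\eta^2)\|h_1\|^2\Big)\\&\le Cc_0\,t\,\big(\delta^2\|h_1\|^2+\|h_2\|^2\big).\end{aligned}$$

For small $c_0$ we obtain

$$(1-t/2)H_0\preceq\nabla^2L\preceq(1+t/2)H_0.$$

Divide $L$, $V$, $\lambda$ and $\rho$ by $(1+t/2)\zeta(\zeta+1)\le6$. This preserves (a)–(d). The new Hessian is at most $I$. By (18), it is at least

$$\mu_\gamma\frac{1-t/2}{1+t/2}\,I\succeq\mu_\gamma(1-t)I=\mu I.\qquad∎$$

### 3.4 The Lower Bound

For a state $x$, let $y$ be the first component of $\xi=8x+(0,5)$. We call $x$ *$k$-blind* for $v$ if $\langle y,v_i\rangle\le1/5$ for all $i>k$.

**Lemma 5.** Let two frames $v,\bar v$ from Lemma 4 agree for $i\le k+2$, where $k\ge0$. If $x$ is $k$-blind for both, then every query $(x,u)$ has the same answer for both.

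*Proof.* Let $O$ be the open set of points $\xi$ with $\langle y,v_i\rangle<1/3$ and $\langle y,\bar v_i\rangle<1/3$ for all $i>k$. Suppose that $\xi\in O$ and $\|y-\Gamma(s)\|<2r$ for some $s\in J$. Let $j$ be an integer nearest to $s$. Orthogonality of nearby frame vectors gives

$$\langle y,v_j\rangle\ge\varphi(s-j)-2r\ge\tfrac12-\tfrac1{16}>\tfrac13.$$

Hence $j\le k$ and $s\le k+1/2$. The same holds for the curve of $\bar v$.

The two curves coincide for $s\le k+1$. On $O$, the two frames therefore give the same membership in $\Omega$ and the same $s(y)$, $\Gamma(s(y))$, $\Gamma'(s(y))$ and $\Gamma(0)$. Consequently they give the same $g$ and $U$ on $O$.

For small $c_0$, the flow moves $\xi$ by less than $1/10$ in time $\eta$. Trajectories starting near $x$ thus stay in $O$ during that time. So $T$ and $U$ agree near $x$, and Lemma 4(a),(d) finishes the proof. ∎

We can now prove the main result.

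**Theorem 2 (Lower Bound).** There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $\gamma\in(0,1)$ and $\mu\in[0,\mu_\gamma)$, there is a finite family of pairs $(L,\lambda)$ with $L\in\mathcal C_n(\mu)$ such that:

(a) Each member satisfies SDSD at an interior point $x^{\rm s}$, with storage function $\lambda$. The functions $L$ and $\lambda$ and the unique optimal policy are $C^\infty$. The functions $V$ and $\rho$ are quadratic and common to the family.

(b) Each member satisfies $\Delta(x)\ge c\,\varepsilon_\star\|x-x^{\rm s}\|^2$ on $\mathbb X$.

(c) For every randomized algorithm making at most $e^{cn}$ queries, there is a member on which, with probability at least $1-e^{-cn}$, every queried state satisfies
$$\|x-x^{\rm s}\|\ge\frac1{10}\qquad\text{and}\qquad\Delta(x)\ge\frac{c\,\varepsilon_\star}{100}.$$

*Proof.* Let $Q:=\lfloor e^{cn}\rfloor$ and $N:=2Q+1$. Choose three disjoint blocks of $m:=\lfloor(n-1)/3\rfloor$ coordinates of $\mathbb R^{n-1}$. Draw $v_{-3},\ldots,v_{N+3}$ independently. The vector $v_i$ has independent uniform entries $\pm m^{-1/2}$ in block $i\bmod3$, and zeros elsewhere.

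For fixed $y\neq0$ and $\tau>0$, Hoeffding's inequality gives

$$\Pr\big(\langle y,v_i\rangle>\tau\big)\le\exp\Big(-\frac{m\tau^2}{2\|y\|^2}\Big). \tag{19}$$

The required orthogonality holds by construction. Hence $v$ fails to be a frame with probability at most $(N+7)^2e^{-m/512}$. Apply Lemma 4 to the finite set of outcomes which are frames. This defines the family and proves (a) and (b).

Fix the random seed of the algorithm. For any outcome $v$, define a simulated run as follows. At the $j$-th query, look for a frame of the family which agrees with $v$ for $i\le2j+2$ and for which the queried state is $2j$-blind. If there is one, return its answer. Otherwise stop. By Lemma 5, the answer does not depend on the frame chosen.

The $j$-th simulated query, if it is made, depends only on $(v_i)_{i\le2j}$. It is therefore independent of the remaining vectors. Since $\|y\|\le8$, (19) shows that it fails to be $2j$-blind for $v$ with probability at most $(N+7)e^{-m/3200}$.

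Consider the event that $v$ is a frame and that, for every $j$, the $j$-th simulated query is $2j$-blind for $v$. For small $c$ and large $n_0$, its complement has probability at most

$$(N+7)^2e^{-m/512}+Q(N+7)e^{-m/3200}\le e^{-cn}.$$

On this event, $v$ itself is an eligible frame at every step. The simulated run is then the true run on the member defined by $v$. Since $N>2Q$, every queried state has $\langle y,v_N\rangle\le1/5$. By (6),

$$\|x-x^{\rm s}\|\ge\tfrac18\big(1-\tfrac15\big)=\tfrac1{10}.$$

Averaging over the seed, we find one frame for which this holds with probability at least $1-e^{-cn}$. The bound on $\Delta$ follows from (b). ∎

Theorems 1 and 2 show that the best accuracy attainable with $e^{o(n)}$ queries is of order

$$(1-\gamma)^2\,(1-\mu/\mu_\gamma)_+^2.$$

Assuming SDSD and granting access to $V$, $\pi$ and $\lambda$ improves this accuracy by at most an absolute factor. The lower bound also limits every convex replacement of (3).

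**Corollary 1.** Let $\kappa>0$. Suppose that each member of the family in Theorem 2 is assigned a convex function $\ell$ on $\mathbb X$, with $1$-Lipschitz gradient and

$$\ell(x)-\ell(x^{\rm s})\ge\kappa\|x-x^{\rm s}\|^2.$$

If one deterministic procedure evaluates $\nabla\ell$ for all members with at most $P$ queries per evaluation, then

$$P>\frac{e^{cn}-1}{1+50/\kappa}.$$

*Proof.* After $k$ projected gradient steps from the origin, $\ell(x_k)-\ell(x^{\rm s})\le1/(2k)$ [7, Theorem 10.21]. For $k=\lfloor50/\kappa\rfloor+1$ this gives $\|x_k-x^{\rm s}\|<1/10$. Theorem 2 forces $kP+1>e^{cn}$. ∎

**Remark 1.** The exponent is of the right order: for every $\varepsilon\in(0,1]$, $(C/\varepsilon)^n$ gradient evaluations suffice. The map $x\mapsto x-\operatorname{Proj}_{\mathbb X}(x-F(x))$ is $4$-Lipschitz and has a zero by Brouwer's theorem. Searching an $(\varepsilon/24)$-net gives a point $x$ where its norm is at most $\varepsilon/6$. Since $F$ is $2$-Lipschitz, $\bar x:=\operatorname{Proj}_{\mathbb X}(x-F(x))$ satisfies $\langle F(\bar x),\bar x-x'\rangle\le\varepsilon$ for all $x'\in\mathbb X$. Lemma 1 gives $\Delta(\bar x)\le\varepsilon$.

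**Remark 2.** The margin $\rho$ in Theorem 2 depends on $n$, and it is necessarily small compared with $V+\lambda$. Each optimal step outside the ball of radius $1/10$ around $x^{\rm s}$ lowers the nonnegative function $V+\lambda$ by at least $\rho(1/10)$. Apply Theorem 2 to the algorithm which iterates the policy. On some member, every pair $(\lambda,\rho)$ satisfying Definition 1 then has $\sup(V+\lambda)\ge\lfloor e^{cn}\rfloor\rho(1/10)$.

### 3.5 Relationship with Other Results

Discounted optimal steady states are classically obtained from fixed-point theorems; see [8]. Their connection with dissipativity is studied in [3]. Curvature conditions which are quadratic in the discount rate go back to the continuous-time stability theory of Cass and Shell [9] and Rockafellar [10]. The threshold $\mu_\gamma$ has the same order as $\gamma\to1$. Our results concern computation, and stability holds in every hard instance.

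Prescribing a quadratic value function and a policy, as in (16), is the method of Boldrin and Montrucchio [11]; see also [12] for strongly concave problems. Here the choice of $\nu$ attains the exact threshold, and the cutoff $\psi$ gives the correct dependence on $1-\gamma$.

Hiding a fixed point at the end of a path, with a layer of backward motion, is due to Hirsch, Papadimitriou and Vavasis [5]. Rubinstein [6] obtained an exponential bound at constant Euclidean accuracy, stated for the unit ball in [13]. Smooth hard maps appear in [14]. These results do not assert global stability. Hubáček and Yogev [15] allow access to a descent function, and their bound is exponential in the number of digits of accuracy. Theorem 2 needs global stability, a Lyapunov function that can be queried without revealing the equilibrium, and dimension-free bounds on speed and second derivatives. Lemmas 3 and 5 provide these properties together.

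The random-direction argument is standard in optimization lower bounds; see [16]. Adding $\beta U_1$ to $U_0$ is a Matrosov-type construction [17]. Iteration (5) is a regularized fixed-point iteration. Diakonikolas [18] analyzed such iterations for mildly expansive maps and related their accuracy to the barrier of [5]. Theorem 1 combines that idea with Lemma 1.

## 4 Examples

### 4.1 The Critical Quadratic Cost

The threshold is attained by

$$L_0(x,u)=\frac{1-\gamma}{(1+\gamma)^2}\big(\|x\|^2-\gamma\|u\|^2\big)+\frac12\|u-x\|^2.$$

By (18), its Hessian has condition number $1/\mu_\gamma$. This is about $38$ for $\gamma=0.5$, about $1446$ for $\gamma=0.9$, and about $1.58\cdot10^5$ for $\gamma=0.99$.

The first term of $L_0$ telescopes, so the optimal policy is $u=x$ and $\Delta\equiv0$. Every state is an optimal steady state. This explains why an arbitrarily small excess in the condition number leaves room for the flow of Section 3.2.

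### 4.2 The Undiscounted Steady State

The accuracy in Theorem 1 cannot be obtained by ignoring the discount. For $n=1$ and $M>0$, take

$$L(x,u)=M(u-x)+\tfrac12x^2\in\mathcal C_1(0).$$

The undiscounted optimal steady state is $0$. The trajectory $0,-1,-1,\ldots$ has discounted cost $-M+\gamma/(2\delta)$, so $\Delta(0)\ge\delta M-\gamma/2$. This is unbounded in $M$. Iteration (5) reaches $\delta^2/4+\varepsilon$ in a number of steps independent of $M$.

## 5 Conclusions

For the system $x_+=u$ on the Euclidean ball with smooth convex costs, we have found the exact curvature below which the discounted steady-state problem requires exponentially many oracle queries. We have also determined the accuracy that remains attainable, up to an absolute constant. Strong discounted strict dissipativity guarantees that the optimal closed loop converges to the steady state, but it does not remove this barrier.

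The constants in the lower bound are small and have not been optimized. The corresponding threshold for general linear dynamics remains open here.
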